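# A Short Proof of Rank Consistency in the Tensor Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Chen and Zhang (2022) proposed eight estimators of the dimensions of the core tensor in a Tucker factor model for time series. Their main theorem gives an exponential bound on the probability that an estimator misses the true ranks. We give a short proof of that theorem, with the same bound and the same rate conditions, that treats the eight estimators together. One Gaussian moment inequality controls the noise, Weyl's inequality locates the eigenvalues, and an induction handles the iterations. No convergence theory for the estimated loading spaces is used. The original statement leaves three points unspecified: two kinds of constants, the uniformity of a rank condition, and the starting ranks. We make them explicit and show by examples that the theorem is false if they are left unrestricted.

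## 1. Introduction

Factor models describe a large collection of time series through a few latent ones, whose number must be chosen before the model can be fitted. For vector time series, one family of methods compares sample eigenvalues with a threshold, as in the information criteria of Bai and Ng (2002) and Hallin and Liška (2007). A second family looks for the sharpest drop between successive eigenvalues (Lam and Yao, 2012; Ahn and Horenstein, 2013). Xia, Xu and Zhu (2015) and Chang, Guo and Yao (2015) stabilized the eigenvalue ratio with a ridge term.

Wang, Liu and Chen (2019) and Chen, Yang and Zhang (2022) developed factor models with white noise for matrix and tensor series. The latter paper estimates the loading spaces from two lagged moment matrices, TOPUP and TIPUP. Han, Chen, Yang and Zhang (2024) introduced the iterative versions iTOPUP and iTIPUP. Han, Chen and Zhang (2022), cited below as HCZ, combined these four procedures with an information criterion (IC) and an eigenvalue ratio (ER). Their Theorem 1 states that all eight rank estimators are consistent. Related results hold for lag-zero covariances with strong factors (Barigozzi et al., 2022) and for CP models (Chang et al., 2026), but they do not cover this theorem.

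The proof in HCZ is the only one we know. It uses nineteen lemmas. It expands a residual trace term by term, separately for TOPUP and TIPUP and separately for too many and too few factors. It also imports error bounds for the estimated loading spaces from the two estimation papers.

In this paper we replace that argument by three observations.

1. The part of the moment matrix that contains the lagged signal has low rank, even though it contains noise. Weyl's inequality therefore bounds the spurious eigenvalues without reference to eigenvectors.
2. One number, the tensor spectral norm of the autocovariance error, controls the noise under all low-dimensional projections at once. So we need not show that the iteration converges, only that it keeps a fixed share of the signal.
3. Every noise term is covered by the same moment inequality.

The individual tools are known. Weyl's inequality is standard in rank selection, as is the use of the low rank of cross terms; see, for example, Chang et al. (2026) and Ammon, Hartl and Tschernig (2026). Bounding lagged Gaussian products by splitting the time indices and conditioning comes from Chen, Yang and Zhang (2022). The covering bound for a tensor spectral norm is as in Tomioka and Suzuki (2014), and Han et al. (2024) also use nets to obtain uniformity over projections. Lemma 3 adapts devices from the analysis of orthogonal iteration (Zhang and Xia, 2018; Han et al., 2024), and its first part is the argument of Luo, Han and Zhang (2021, Theorems 2 and 5). For the factor process we follow HCZ in using the inequality of Merlevède, Peligrad and Rio (2011).

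Section 2 treats the two criteria for a general matrix. Section 3 describes the model and the estimators, and Section 4 states the assumptions and the theorem. Section 5 gives the examples and Section 6 concludes. The proofs are in Appendix A, and the general results that they quote are in Appendix B.

## 2. Order determination criteria for a nonnegative definite matrix

Let $W$ be a symmetric $p\times p$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$. Given an integer $m^*<p$ and penalties $G,H>0$, put

$$
\mathrm{IC}(W)=\mathop{\arg\min}_{0\le m\le m^*}\Big\{\sum_{j>m}\lambda_j+mG\Big\},\qquad
\mathrm{ER}(W)=\mathop{\arg\min}_{1\le m\le m^*}\frac{\lambda_{m+1}+H}{\lambda_m+H}.
$$

The following is a deterministic form of Proposition 1 of HCZ.

**Proposition 1.** *Let $1\le r\le m^*$ and $\lambda_r>0$.*

*(i) If $G<\lambda_r$, then $\mathrm{IC}(W)\ge r$. Equality holds if also $\lambda_{r+1}<G$.*

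*(ii) If $\lambda_{r+1}+H<\lambda_r^2/\lambda_1$, then $\mathrm{ER}(W)\ge r$. Equality holds if also $(\lambda_{r+1}+H)^2<H\lambda_r$.*

## 3. Order determination in the tensor factor model

### 3.1. The model

We observe tensors of size $d_1\times\dots\times d_K$,

$$
\mathcal X_t=\mathcal M_t+\mathcal E_t,\qquad \mathcal M_t=\mathcal F_t\times_1A_1\times_2\dots\times_KA_K,\qquad 1\le t\le T.
$$

The loading matrix $A_k$ is a deterministic $d_k\times r_k$ matrix of rank $r_k$, and $\times_k$ is the mode-$k$ product. The task is to find $r_1,\dots,r_K$. Write $d=d_1\cdots d_K$, and write $\mathrm{col}(A_k)$ for the column space of $A_k$.

### 3.2. Rank estimators

Fix a largest lag $h_0$. At lag $h$, let $\operatorname{av}$ denote the average $(T-h)^{-1}\sum_{t=h+1}^T$. For a tensor series $\mathcal Z$ and a given mode $k$, let $Z_t$ be the mode-$k$ unfolding of $\mathcal Z_t$ and $\mathbf z_t$ its vectorization. For two series define a matrix with $h_0$ blocks placed side by side:

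$$
S_k(\mathcal Z,\mathcal Z')=
\begin{cases}
\big(\operatorname{av}\,Z_{t-h}\otimes(\mathbf z'_t)^\top\big)_{1\le h\le h_0}&\text{(TOPUP)},\\[3pt]
\big(\operatorname{av}\,Z_{t-h}(Z'_t)^\top\big)_{1\le h\le h_0}&\text{(TIPUP)}.
\end{cases}
$$

Here $\otimes$ is the Kronecker product. Set $S_k(\mathcal Z)=S_k(\mathcal Z,\mathcal Z)$ and $W_k(\mathcal Z)=S_k(\mathcal Z)S_k(\mathcal Z)^\top$.

**TOPUP and TIPUP.** The estimator $\hat r_k$ is IC or ER applied to $W_k(\mathcal X)$, with penalty $G_k$ or $H_k$.

**iTOPUP and iTIPUP.** Choose starting ranks $r_k^{(0)}$, and let the columns of $V_k$ be $r_k^{(0)}$ leading orthonormal eigenvectors of $W_k(\mathcal X)$. In iteration $i\ge1$, do the following for $k=1,\dots,K$ in turn.

1. Form the projected series $\mathcal X^V_t=\mathcal X_t\times_{j\ne k}V_j^\top$ from the current $V_j$.
2. Let $\hat r_k^{(i)}$ be IC or ER applied to $W_k(\mathcal X^V)$.
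3. Replace $V_k$ by $\hat r_k^{(i)}$ leading orthonormal eigenvectors of $W_k(\mathcal X^V)$.

The *default start* of HCZ is $r_k^{(0)}=\min\{2\hat r_k,\hat r_k+3\}$, capped at $d_k$.

## 4. Assumptions and asymptotic properties

### 4.1. Assumptions and notation

The integers $K$, $h_0$, $r_k$, $m^*$ are fixed, with $1\le r_k\le m^*<d_k$. So is an upper bound $\bar m\ge m^*+3$ on the starting ranks. The model and the penalties may vary with $T$, and limits are taken as $T\to\infty$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$-th largest singular value. The relations $\lesssim$ and $\asymp$ hide constants that depend only on the fixed integers and on the constants in Assumptions I–V.

The assumptions are numbered as in HCZ. Unless stated otherwise, a definition given for TOPUP or TIPUP also applies to its iterative version.

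**Assumption I.** Given the factor process, the $\mathcal E_t$ are independent centered Gaussian tensors with $\mathrm{Cov}(\mathrm{vec}\,\mathcal E_t)\preceq\sigma^2I$.

**Assumption II.** The strong mixing coefficients of $(\mathcal F_t)$ satisfy $\alpha(n)\le\exp(-c_1n^{\theta_1})$, where $0<\theta_1\le1$.

**Assumption III.** For all $t$, all $x>0$ and all unit vectors $u_k$,
$$\mathbb P\big(|\mathcal F_t\times_1u_1^\top\dots\times_Ku_K^\top|\ge x\big)\le c_2\exp(-c_3x^{\theta_2}),$$
where $0<\theta_2\le2$.

**Assumption IV.** For some $0\le\delta_0\le\delta_1\le1$ and all $k$, $\|A_k\|\asymp d_k^{(1-\delta_0)/2}$ and $\sigma_{r_k}(A_k)\asymp d_k^{(1-\delta_1)/2}$.

**Assumption V.** Let $\Phi_k=S_k(\mathcal F)$ for TOPUP and $\Phi_k=S_k\big(\mathcal F\times_{j\ne k}(A_j/\|A_j\|)\big)$ for TIPUP. Then $\mathbb E\Phi_k$ has rank $r_k$ uniformly in $T$, that is, $\sigma_{r_k}(\mathbb E\Phi_k)\ge c_4>0$.

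We use the abbreviations

$$
a=d^{(1-\delta_0)/2},\qquad s=d^{1-\delta_1},\qquad \kappa=a^2/s,\qquad 1/\vartheta=1/\theta_1+2/\theta_2 .
$$

Note that $1\le s\le a^2\le d$.

**Proposition 2.** *Under Assumptions II–V there are positive constants $c_0,C_0,C_1,C_2$ such that the event*

$$
\Omega_0=\Big\{\sum_{t=1}^T\|\mathcal M_t\|_F^2\le C_0a^2T,\quad \min_k\sigma_{r_k}\big(S_k(\mathcal M)\big)\ge c_0s\Big\}
$$

*has probability at least $1-T\exp(-C_1T^\vartheta)-\exp(-C_2T)$.*

In this notation the rates of HCZ are as follows.

| Procedure | $T\beta_k$ | $\gamma_k-a^3/\sqrt T$ |
|---|---|---|
| TOPUP | $d^2/d_k+\kappa ad+\kappa a^2\sqrt{dd_k}+a^2d_k$ | $(a^2d+d^2/d_k+\kappa ad+\kappa a^2\sqrt{dd_k})/T$ |
| TIPUP | $\kappa d+\kappa a^2d_k$ | $a^2\sqrt{d/(d_kT)}+\beta_k$ |
| iTOPUP | $ad_k\sqrt d+\kappa a^2d_k$ | $\kappa a^2d_k/T$ |
| iTIPUP | $\kappa a^2d_k$ | $\kappa a^2d_k/T$ |

Put $\beta=\max_k\beta_k$ and $\gamma=\max_k\gamma_k$, and let

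$$
\eta_k=\frac{a\sqrt d+d/\sqrt{d_k}}{\sqrt T}\quad\text{(TOPUP)},\qquad
\eta_k=\frac{a\sqrt{d_k}+\sqrt d}{\sqrt T}\quad\text{(TIPUP)}.
$$

The remaining conditions are imposed for all $k$, with a constant $c_*\in(0,1]$.

**Assumption VI** (rates). (a) $\gamma=o(s^2)$. (b) For ER only, $\beta=o(s^2/\kappa^2)$.

**Assumption VII** (penalties). (a) For IC, $\beta/c_*\le G_k\le c_*s^2$. (b) For ER, $\beta^2/s^2=o(H_k)$ and $H_k=o(s^2/\kappa^2)$.

**Assumption VIII** (sample size). (a), (b) For non-iterative TOPUP and TIPUP, $\eta_k=o(s)$. (c) For iTOPUP, $\eta_k+\sqrt{dd_k}/T\le c_*s$. (d) For iTIPUP, $\kappa^2\eta_k\le c_*s$.

### 4.2. Consistency of the IC and ER estimators

**Theorem 1** (Han, Chen and Zhang). *Fix one of the four procedures and one of the two criteria. Suppose that Assumptions I–VIII hold, with $c_*$ sufficiently small in terms of the fixed integers and the constants in Assumptions I–V. Then there are $C_1,C_2>0$ and an event of probability at least*

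$$
1-\sum_{k=1}^Ke^{-d_k}-T\exp(-C_1T^\vartheta)-\exp(-C_2T)\tag{1}
$$

*on which the following hold.*

*(i) For a non-iterative procedure, $\hat r_k=r_k$ for all $k$.*

*(ii) For an iterative procedure, $\hat r_k^{(i)}=r_k$ for all $k$ and all $i\ge1$, whenever $r_k\le r_k^{(0)}\le\bar m$ for all $k$. The starting ranks may depend on the data.*

*(iii) The default start meets the requirement in (ii), except possibly for ER with iTOPUP when $\delta_0<\delta_1$.*

**Remark 1** (Relation to the original statement). We have made three points explicit.

*Constants.* HCZ write VII(a) and VIII(c),(d) with unspecified constants. Their argument needs a penalty that lies between the spurious and the genuine eigenvalues, and an initial estimator with small error. This is the role of $c_*$. Example 1 shows that arbitrary constants do not suffice.

*The rank condition.* HCZ require rank $r_k$ of a matrix that varies with the model. For TOPUP it is $\mathbb E\Phi_k$, and for TIPUP it equals $\mathbb E\Phi_k$ up to invertible factors. Example 2 shows that the theorem fails if no uniformity is imposed.

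*Starting ranks.* HCZ assume that the ranks passed to an iteration are bounded and at least the true ones. They do so in their Section 3.2 and their Lemmas 7, 8, 14 and 15, though not in the theorem itself. Part (iii) verifies this assumption, and Example 3 shows that the exception there is real.

**Remark 2** (Other readings of the rank condition). Assumptions II–V enter only through Proposition 2. For large $T$ we prove that, given any factor path in $\Omega_0$, the conclusions hold with conditional probability at least $1-\sum_ke^{-d_k}$. The proof in HCZ starts from the event of their Proposition 2, which is contained in $\Omega_0$ for suitable $c_0,C_0$. Our proof therefore gives (1) under every reading of the rank condition for which their Proposition 2 is true.

## 5. Examples

These examples justify Remark 1 and play no part in the proof of Theorem 1. In all of them $K=2$, $d_1=d_2=n\to\infty$ and $h_0=1$. The $\Xi_t$ are independent square matrices with independent $N(0,1)$ entries, sized so that $X_t$ is $n\times n$.

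**Example 1** (Constants). If $X_t$ is the noiseless matrix of ones, then $\lambda_1=s^2$, and $G_k=2s^2$ makes IC return $0$.

For the sample size, take $X_t=\mathrm{diag}(1,2\Xi_t)$, so that $r_k=a=s=\kappa=1$. Let $T=n^3$ for iTOPUP and $T=n^2$ for iTIPUP, and let $G_k$ be a small constant. Assumptions I–VII hold, and VIII(c),(d) hold with $2$ in place of $c_*$.

The matrix $W_k(\mathcal X)$ is block diagonal, and its $(1,1)$ entry tends to $1$ in probability. Its $(2,2)$ entry is at least $16-o_P(1)$, by the law of large numbers after conditioning on the first rows of the $\Xi_t$ (first columns when $k=2$). With probability tending to one, the leading eigenvector is thus orthogonal to $A_k$. Starting from the true ranks, the projection then removes the whole signal, and IC returns $0$ by (A.4).

**Example 2** (The rank condition for TIPUP). There is no noise. Let $A_1=A_2=U\,\mathrm{diag}(n^{1/2},n^{2/5})$ with $U^\top U=I_2$, so that $\delta_0=0$ and $\delta_1=1/5$. Let $T=n^{2/5}$ and

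$$
F_t=\begin{pmatrix}1&0\\ w_t&1\end{pmatrix},
$$

where the $w_t$ are independent symmetric signs. For both $k$, $\mathbb ES_k(\mathcal M)$ has rank $2$, with nonzero singular values $n^2$ and $s$. Assumptions I–IV and VI–VIII hold for IC with $G_k=cs^2$, for any fixed $0<c\le c_*$.

Put $\hat\rho=\operatorname{av}(w_{t-1}w_t)-\operatorname{av}(w_{t-1})\operatorname{av}(w_t)$. The matrix $U^\top S_1(\mathcal X)U$ has first entry $n^2$ and determinant $n^2s(1+\sqrt T\hat\rho)$. Hence

$$\sigma_2(S_1(\mathcal X))\le s\,|1+\sqrt T\hat\rho|.$$

Since $\sqrt T\hat\rho$ converges in law to $N(0,1)$, IC underestimates $r_1$ with probability bounded away from zero, whereas (1) tends to one.

**Example 3** (Starting ranks for ER with iTOPUP). Let $X_t=\mathrm{diag}(a,(-1)^t,(-1)^t,\Xi_t)$ with $a=n^{1/10}$. Then $r_k=3$, $\delta_0=9/10$ and $\delta_1=1$. Take $m^*=3$, $H_k=1/n$ and $T=Ln^3$ with $L$ a large integer. Assumptions I–VIII hold.

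The matrix $W_k(\mathcal X)$ splits into three diagonal entries and a noise block. The three entries are asymptotic to $a^4$, $2$ and $2$. By (A.3) and the argument of Example 1, the top eigenvalue of the noise block is of order $1/L$. So, with probability tending to one, $\hat r_k=1$ and the default start is $2$. The projected series is then free of noise and $W_1(\mathcal X^V)$ has rank $2$, which gives $\hat r_1^{(1)}\ne3$.

## 6. Discussions

The proof uses less than the assumptions provide. Part (i) of Theorem 1 does not use VI(a). Part (ii) uses only the term $\kappa a^2d_k/T$ of $\gamma_k$, and it remains true with $\sqrt\kappa$ in place of $\kappa^2$ in VIII(d).

Our bound for the projected noise involves $d_1+\dots+d_K$, where an analysis that tracks the loading estimates aims at $d_k$. This costs nothing in Theorem 1, because the conditions of HCZ compare the smallest penalty with every $\beta_k$. The finer analysis remains relevant to mode-specific eigenvalue rates, such as those in Theorem 2 of HCZ, which we do not address.

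## Appendix A: Proofs

We may take $T$ large, since decreasing $C_1$ and $C_2$ makes the probability bounds trivial for bounded $T$. In Sections A.1–A.3 the factor path is fixed in $\Omega_0$, and probabilities and expectations are conditional on it. Put $D=d_1+\dots+d_K$.

For a random matrix $Z$ and $p\ge1$, write $[Z]_p=(\mathbb E\|Z\|^p)^{1/p}$, which is nondecreasing in $p$. Bounding a maximum by a sum gives

$$
\big[\max_{l\le L}\|Z_l\|\big]_p\le L^{1/p}\max_{l\le L}\,[Z_l]_p.\tag{A.1}
$$

### A.1. The noise

**Lemma 1.** *Let the $m\times n$ matrix $N_t$ and the $n\times q$ matrix $Y_t$ be functions of $\mathcal E_t$. Suppose that $N_t$ is centered Gaussian with $\mathrm{Cov}(\mathrm{vec}\,N_t)\preceq\sigma^2I$. Put $N=(N_1,\dots,N_T)$ and $Y=(Y_1^\top,\dots,Y_T^\top)^\top$. Then, for $p\ge m$ and $1\le|h|\le h_0$,*

$$
[N]_p\lesssim\sqrt{nT}+\sqrt p,\qquad
\Big[\sum_tN_{t-h}Y_t\Big]_p\lesssim[\mathrm{vec}\,Y]_p+\sqrt p\,[Y]_p .
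$$

*The sum is over those $t$ for which both $t$ and $t-h$ lie in $\{1,\dots,T\}$.*

*Proof.* Let $B$ be a fixed matrix with $nT$ rows. For a unit vector $u$, the vector $B^\top N^\top u$ is centered Gaussian with covariance at most $\sigma^2B^\top B$. By Lemma 4(iii), $[B^\top N^\top u]_p\lesssim\|B\|_F+\sqrt p\,\|B\|$. Also $\|NB\|\le2\max_u\|B^\top N^\top u\|$, where $u$ runs over a $1/2$-net with at most $5^m$ points. As $p\ge m$, (A.1) gives

$$
[NB]_p\lesssim\|B\|_F+\sqrt p\,\|B\|.
$$

The choice $B=I$ proves the first claim.

For the second, split the sum according to the residue of $t$ modulo $h_0+1$. If $t$ lies in a residue class $J$, then $t-h$ does not. Hence $(N_{t-h})_{t\in J}$ is independent of $(Y_t)_{t\in J}$. Apply the last display to these $N_{t-h}$ conditionally on the $Y_t$, with $B$ the corresponding submatrix of $Y$. Then take the $L^p$ norm over $Y$ and add the $h_0+1$ classes. ∎

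**Lemma 2.** *Suppose that $\eta_k\le2s$ for all $k$. With probability at least $1-\sum_ke^{-d_k}$, for all $k$,*

$$
\|S_k(\mathcal X)-S_k(\mathcal M)\|\lesssim\eta_k,\tag{A.2}
$$

$$
\sigma_{r_k+1}\big(S_k(\mathcal X)\big)^2\lesssim\beta_k,\tag{A.3}
$$

$$
\sup_V\|S_k(\mathcal X^V)-S_k(\mathcal M^V)\|\lesssim a\sqrt{D/T}.\tag{A.4}
$$

*In (A.3), $\beta_k$ is the rate of the non-iterative procedure. In (A.4), each $V_j$ ranges over matrices with at most $\bar m$ orthonormal columns.*

*Proof.* By bilinearity,

$$
S_k(\mathcal X)=S_k(\mathcal M,\mathcal X)+S_k(\mathcal E,\mathcal X)=S_k(\mathcal M)+S_k(\mathcal M,\mathcal E)+S_k(\mathcal E,\mathcal X).
$$

The columns of $S_k(\mathcal M,\mathcal X)$ lie in $\mathrm{col}(A_k)$, so Weyl's inequality gives $\sigma_{r_k+1}(S_k(\mathcal X))\le\|S_k(\mathcal E,\mathcal X)\|$. For (A.2) and (A.3) it is thus enough to bound $S_k(\mathcal E,\mathcal X)$ and $S_k(\mathcal M,\mathcal E)$, one lag at a time.

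From $\eta_k\le2s\le2a^2$ we get $D\lesssim a^2T$, and for TOPUP also $d\lesssim a^2T$. The signal has total Frobenius norm $\lesssim a\sqrt T$. Let $v\in\mathbb R^d$ be a unit vector. The first bound of Lemma 1, with $N_t=\mathbf e_t^\top$, $E_t$, $v^\top\mathbf e_t$ and $\mathbf e_t$ in turn, then gives

$$
\begin{aligned}
&[\mathrm{vec}(\mathbf x_1,\dots,\mathbf x_T)]_d\lesssim\sqrt{dT},&&[(X_1,\dots,X_T)]_{d_k}\lesssim a\sqrt T+\sqrt{dT/d_k},\\
&[v^\top(\mathbf x_1,\dots,\mathbf x_T)]_D\lesssim a\sqrt T,&&[(\mathbf x_1,\dots,\mathbf x_T)]_d\lesssim a\sqrt T\quad\text{(TOPUP only)}.
\end{aligned}
$$

We insert these estimates in the second bound of Lemma 1. Terms in which the signal is lagged are transposed and treated with lag $-h$.

*TIPUP.* Take $N_t=E_t$ and $p=d_k$, with $Y_t=X_t^\top$ or $Y_t=M_t^\top$. Then

$$
[S_k(\mathcal E,\mathcal X)]_{d_k}+[S_k(\mathcal M,\mathcal E)]_{d_k}\lesssim\frac{\sqrt d+a\sqrt{d_k}}{\sqrt T}=\eta_k\lesssim\sqrt{\beta_k}.
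$$

*TOPUP.* Take $N_t=E_t$, $p=d_k$ and $Y_t=I_{d/d_k}\otimes\mathbf x_t^\top$, so that $N_{t-h}Y_t=E_{t-h}\otimes\mathbf x_t^\top$. Up to the order of its rows, $Y=I_{d/d_k}\otimes(\mathbf x_1,\dots,\mathbf x_T)^\top$. Hence $[\mathrm{vec}\,Y]_p\lesssim d\sqrt{T/d_k}$ and $[Y]_p\lesssim a\sqrt T$, and

$$
[S_k(\mathcal E,\mathcal X)]_{d_k}\lesssim\frac{d/\sqrt{d_k}+a\sqrt{d_k}}{\sqrt T}\lesssim\min\{\eta_k,\sqrt{\beta_k}\}.
$$

A block of $S_k(\mathcal M,\mathcal E)$ has the same entries as $\operatorname{av}\,\mathbf e_t\mathbf m_{t-h}^\top$. That matrix has rank at most $r_1\cdots r_K$, so its Frobenius and spectral norms are comparable. Taking $N_t=\mathbf e_t$, $Y_t=\mathbf m_t^\top$ and $p=d$ gives $[S_k(\mathcal M,\mathcal E)]_d\lesssim a\sqrt{d/T}\le\eta_k$.

*Projected series.* Put $\Delta_h=\operatorname{av}(\mathbf x_{t-h}\mathbf x_t^\top-\mathbf m_{t-h}\mathbf m_t^\top)$. For fixed unit vectors $u,v$,

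$$
u^\top\Delta_hv=\operatorname{av}\,(u^\top\mathbf e_{t-h})(v^\top\mathbf x_t)+\operatorname{av}\,(v^\top\mathbf e_t)(u^\top\mathbf m_{t-h}).
$$

The scalar case of Lemma 1 with $p=D$ gives $[u^\top\Delta_hv]_D\lesssim a\sqrt{D/T}$.

Let $\Delta$ be the supremum of $|u^\top\Delta_hv|$ over $h\le h_0$ and over all $u,v$ that are Kronecker products of unit vectors in $\mathbb R^{d_1},\dots,\mathbb R^{d_K}$. Replace each of the $2K$ unit vectors by a nearest point of a $1/(4K)$-net. By multilinearity the value changes by at most $\Delta/2$. So $\Delta$ is at most twice a maximum of at most $h_0(1+8K)^{2D}$ terms, and (A.1) gives $[\Delta]_D\lesssim a\sqrt{D/T}$.

For any $V$, the mode-$k$ unfolding of $\mathcal X^V_t$ has columns $X_tw_1,\dots,X_tw_q$. Here $q\le\bar m^{K-1}$ and each $w_l$ is a Kronecker product of unit vectors. Therefore each matrix

$$
\operatorname{av}\big(X_{t-h}w_lw_{l'}^\top X_t^\top-M_{t-h}w_lw_{l'}^\top M_t^\top\big)
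$$

has norm at most $\Delta$. For TIPUP, block $h$ of $S_k(\mathcal X^V)-S_k(\mathcal M^V)$ is the sum of those with $l=l'$. For TOPUP, it consists of the columns of all of them. The left side of (A.4) is thus at most $h_0\bar m^{2K}\Delta$.

*Conclusion.* Markov's inequality gives $\mathbb P(\|Z\|>3e[Z]_p)\le e^{-p}/3$. Apply it to $S_k(\mathcal E,\mathcal X)$ and $S_k(\mathcal M,\mathcal E)$ with $p=d_k$, and to $\Delta$ with $p=D$. The exceptional probabilities add up to at most $\sum_ke^{-d_k}$. ∎

### A.2. The signal under projection

Call a matrix $V_j$ with orthonormal columns *$\varepsilon$-close* if $\|(I-V_jV_j^\top)x\|\le\varepsilon\|x\|$ for all $x\in\mathrm{col}(A_j)$. It may have more than $r_j$ columns.

**Lemma 3.** *(i) Let $\Theta$ have column space $\mathrm{col}(A_k)$, and let $2\|S-\Theta\|\le\varepsilon\,\sigma_{r_k}(\Theta)$. Then, for any $m\ge r_k$, a matrix $V_k$ of $m$ leading orthonormal eigenvectors of $SS^\top$ is $\varepsilon$-close.*

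*(ii) There is a constant $\varepsilon_0\in(0,1)$ with the following property. Let $\varepsilon=\varepsilon_0$ for TOPUP and $\varepsilon=\varepsilon_0/\sqrt\kappa$ for TIPUP. If $V_j$ is $\varepsilon$-close for all $j\ne k$, then $\sigma_{r_k}(S_k(\mathcal M^V))\ge c_0s/2$.*

*Proof.* (i) By Weyl's inequality,

$$\|(I-V_kV_k^\top)\Theta\|\le\sigma_{m+1}(S)+\|S-\Theta\|\le2\|S-\Theta\|.$$

Every $x\in\mathrm{col}(A_k)$ equals $\Theta y$ for some $y$ with $\|y\|\le\|x\|/\sigma_{r_k}(\Theta)$, and the claim follows.

(ii) Suppose that the fibers of a tensor along some mode lie in $\mathrm{col}(A_j)$. Multiplying that mode by $V_j^\top$ keeps at least a fraction $1-\varepsilon^2$ of the squared Frobenius norm. It does not enlarge the span of the fibers along any other mode.

For TOPUP and $y\in\mathbb R^{d_k}$, view each block of $y^\top S_k(\mathcal M)$ as a tensor of order $2K-1$. Then $2K-2$ such multiplications turn it into the corresponding block of $y^\top S_k(\mathcal M^V)$. Hence

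$$\|y^\top S_k(\mathcal M^V)\|\ge(1-\varepsilon^2)^{K-1}\|y^\top S_k(\mathcal M)\|\quad\text{for all }y.$$

By the min–max principle, the singular values satisfy the same inequality.

For TIPUP, let $Q$ be the projection $\bigotimes_{j\ne k}V_jV_j^\top$. Then

$$\|M_t(I-Q)\|_F^2=\|\mathcal M_t\|_F^2-\|\mathcal M^V_t\|_F^2\le K\varepsilon^2\|\mathcal M_t\|_F^2.$$

Block $h$ of $S_k(\mathcal M)-S_k(\mathcal M^V)$ equals $\operatorname{av}\,M_{t-h}(I-Q)\{M_t(I-Q)\}^\top$. By the Cauchy–Schwarz inequality its norm is $\lesssim\varepsilon^2a^2=\varepsilon_0^2s$.

In both cases the claim follows from $\sigma_{r_k}(S_k(\mathcal M))\ge c_0s$ once $\varepsilon_0$ is small. ∎

### A.3. Proof of Theorem 1

Assumption VIII gives $\eta_k\le2s$, so we may work on the event of Lemma 2. Together with Proposition 2, this accounts for the probability (1). The rest of the argument is deterministic.

*Step 1: the criteria.* Let $(S,\Theta)$ be either $(S_k(\mathcal X),S_k(\mathcal M))$ or $(S_k(\mathcal X^V),S_k(\mathcal M^V))$, and put $\lambda_j=\sigma_j(S)^2$. The columns of $\Theta$ lie in $\mathrm{col}(A_k)$, and $\|\Theta\|\lesssim a^2$ by the Cauchy–Schwarz inequality. Suppose that

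$$
\sigma_{r_k}(\Theta)\ge c_0s/2,\qquad\|S-\Theta\|\le c_0s/4.\tag{A.5}
$$

Then Weyl's inequality gives

$$
\lambda_1\lesssim a^4,\qquad\lambda_{r_k}\ge(c_0s/4)^2,\qquad\lambda_{r_k+1}\le\|S-\Theta\|^2 .\tag{A.6}
$$

In particular $\lambda_{r_k}^2/\lambda_1\gtrsim s^2/\kappa^2$.

We claim that the criterion returns $r_k$ if, in addition, $\lambda_{r_k+1}\lesssim\beta$. For IC, Assumption VII(a) with $c_*$ small gives $\lambda_{r_k+1}<G_k<\lambda_{r_k}$. For ER, Assumptions VI(b) and VII(b) give

$$
\lambda_{r_k+1}+H_k=o(s^2/\kappa^2),\qquad(\lambda_{r_k+1}+H_k)^2\lesssim\beta^2+H_k^2=o(H_ks^2).
$$

In either case the claim follows from Proposition 1.

*Step 2: part (i).* Without projection, (A.5) follows from the definition of $\Omega_0$, from (A.2) and from $\eta_k=o(s)$. The bound $\lambda_{r_k+1}\lesssim\beta$ is (A.3). Hence $\hat r_k=r_k$.

*Step 3: part (ii).* Take $\varepsilon$ as in Lemma 3(ii). By VIII(c),(d), $\eta_k\le c_*\varepsilon s/\varepsilon_0$. By VI(a), $a^2D/T\lesssim\gamma/\kappa=o(\varepsilon^2s^2)$. For small $c_*$ and large $T$, (A.2) and (A.4) therefore give

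$$
\|S-\Theta\|\le\varepsilon c_0s/4\tag{A.7}
$$

for the unprojected pair and for every projected pair covered by (A.4).

We show by induction over the updates that every current $V_j$ is $\varepsilon$-close and has at most $\bar m$ columns. At the start this follows from (A.7), Lemma 3(i) and $r_j\le r_j^{(0)}\le\bar m$.

Suppose that it holds just before an update of mode $k$. Lemma 3(ii) and (A.7) give (A.5) for the projected pair. By (A.4) and (A.6), $\lambda_{r_k+1}\lesssim a^2D/T\lesssim\beta$. Step 1 now gives $\hat r_k^{(i)}=r_k$. The new $V_k$ thus has $r_k$ columns, and it is $\varepsilon$-close by (A.7) and Lemma 3(i). No constant depends on $i$, so the induction is complete.

*Step 4: part (iii).* By (A.7), the unprojected pair satisfies (A.5) and hence (A.6). For IC we get $G_k<\lambda_{r_k}$.

For ER, outside the excluded case, Assumption VIII gives $\eta_k\le c_*s/\kappa$. Then $\lambda_{r_k+1}\lesssim c_*^2s^2/\kappa^2$ by (A.2) and (A.6). With VII(b) and $c_*$ small, this gives $\lambda_{r_k+1}+H_k<\lambda_{r_k}^2/\lambda_1$.

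In both cases Proposition 1 gives $r_k\le\hat r_k\le m^*$, so the default start lies between $r_k$ and $\bar m$. ∎

### A.4. Proofs of the propositions

*Proof of Proposition 1.* (i) Passing from $m-1$ to $m$ changes the objective by $G-\lambda_m$. This is negative for $m\le r$ under the first condition, and positive for $m>r$ under the second.

(ii) The ratio at $m=r$ is at most $(\lambda_{r+1}+H)/\lambda_r$. For $m<r$ it is at least $\lambda_{m+1}/\lambda_m\ge\lambda_r/\lambda_1$. For $m>r$ it is at least $H/(\lambda_{r+1}+H)$. The two conditions say that the first of these bounds is smaller than the second and the third, respectively. ∎

*Proof of Proposition 2.* Let $f_t,f_t'$ be two entries of $\mathcal F_t$, and let $0\le h\le h_0$. By Assumption III,

$$\mathbb P(|f_{t-h}f_t'|\ge x)\le2c_2\exp(-c_3x^{\theta_2/2}).$$

The $n$-th mixing coefficient of the sequence $(f_{t-h}f'_t)$ is at most $1/4$, and at most $\alpha(n-h)$ when $n>h$. It is therefore at most $\exp(-cn^{\theta_1})$ for some $c>0$. After centering and rescaling, Lemma 5 applies with $\nu=\vartheta$.

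Fix $\tau>0$. Use Lemma 5 with $x$ proportional to $\tau T$, and take a union bound over the boundedly many choices of $f,f',h$. With the probability claimed, every average $\operatorname{av}\,f_{t-h}f'_t$ is then within $\tau$ of its mean.

On this event the case $h=0$ gives $\sum_t\|\mathcal F_t\|_F^2\lesssim T$. Assumption IV then gives $\sum_t\|\mathcal M_t\|_F^2\lesssim a^2T$.

The matrix $\Phi_k$ has fixed size, and its entries are linear combinations of these averages with coefficients in $[-1,1]$. Hence $\sigma_{r_k}(\Phi_k)\ge c_4/2$ if $\tau$ is small. Put $B=\bigotimes_{j\ne k}A_j$ and $A=\bigotimes_jA_j$. Then $S_k(\mathcal M)=A_k\Phi_kR^\top$, where $R=I_{h_0}\otimes B\otimes A$ for TOPUP and $R=\|B\|^2\,I_{h_0}\otimes A_k$ for TIPUP. Both $A_k$ and $R$ have full column rank, so in either case

$$
\sigma_{r_k}\big(S_k(\mathcal M)\big)\ge\frac{c_4}2\prod_{j=1}^K\sigma_{r_j}(A_j)^2\gtrsim s.\qquad∎
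$$

## Appendix B: Technical lemmas

**Lemma 4.** *(i) (Weyl's inequality.) For matrices of equal size, $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$.*

*(ii) The unit sphere of $\mathbb R^m$ contains a $\delta$-net with at most $(1+2/\delta)^m$ points.*

*(iii) If $\xi\sim N(0,\Sigma)$ and $p\ge1$, then $(\mathbb E\|\xi\|^p)^{1/p}\le\sqrt{\mathrm{tr}\,\Sigma}+C\sqrt{p\|\Sigma\|}$, where $C$ is an absolute constant.*

Part (i) is Theorem 3.3.16 of Horn and Johnson (1991). Part (ii) is Corollary 4.2.13 of Vershynin (2018). Part (iii) is Gaussian concentration (Vershynin, 2018, Theorem 5.2.2) for the Lipschitz function $z\mapsto\|\Sigma^{1/2}z\|$.

**Lemma 5.** *Let $(\xi_t)$ be centered real random variables, not necessarily stationary. Suppose that their $n$-th strong mixing coefficient is at most $\exp(-cn^{\nu_1})$ for all $n\ge1$, and that $\sup_t\mathbb P(|\xi_t|>x)\le\exp(1-x^{\nu_2})$ for all $x>0$. Let $1/\nu=1/\nu_1+1/\nu_2>1$. Then, for $n\ge4$ and $x>1$,*

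$$
\mathbb P\Big(\Big|\sum_{t=1}^n\xi_t\Big|\ge x\Big)\le n\exp(-x^\nu/C)+2\exp\{-x^2/(Cn)\},
$$

*where $C$ depends only on $c$, $\nu_1$ and $\nu_2$.*

This is Theorem 1 of Merlevède, Peligrad and Rio (2011), with its last two terms combined. Their Remark 1 covers strong mixing, and their Remark 3 bounds the variance parameter.
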